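# On the Relevance-Complexity Region of Scalable Information Bottleneck with Missing Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalable information bottleneck describes an observation by $T$ layers, so that every prefix of the layers is informative about a hidden label. In this paper, we ask what the layers are worth to a decoder that holds an arbitrary subset of them. First, we show that if the complete code is optimal, then relevance is at most additive over the layers, with weights in an explicit polytope. For Gaussian sources this is the exact region, for all $T$, all rates and all $2^T-1$ subsets. In particular, there is an optimal scalable code in which each layer keeps its entire increment of relevance, whichever other layers are lost. For the binary symmetric source this is impossible. Then, allowing excess rate, we determine the whole Gaussian region for two layers and, in a range of parameters, the exact cost of making $T$ layers interchangeable. Finally, we show that the fraction of the optimal relevance that $T$ interchangeable layers can guarantee for every source is $(1+o(1))\ln\ln T/\ln T$.

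## I. Introduction

The information bottleneck (IB) [1] compresses an observation $Y$ into a description used to predict a label $X$. The rate of the description is its complexity, and the information it carries about $X$ is its relevance. The best relevance at complexity $r$ is the IB curve $F(r)$. Mahvari, Kobayashi and Zaidi [2], [3] considered a scalable version, in which the description comes in $T$ layers and decoder $t$ reads the first $t$ of them. The binary and Gaussian examples solved in [2] behave alike: in both, all prefixes can lie on the IB curve at once.

We ask what the layers are worth when some of them are missing. In these examples the second layer raises the relevance from $F(R_1)$ to $F(R_1+R_2)$. How much of this increment can survive the loss of the first layer? And since the layers evaluated in [2] have equal rates, what would it cost to make them interchangeable?

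The answer separates the two examples. For any source, a set of layers of an optimal scalable code is worth at most the sum of their increments. The Gaussian source attains this bound for all sets simultaneously, while the binary source misses it already for $T=2$. We also characterize the Gaussian region with excess rate in two cases, and find the sharp asymptotics of the worst-case loss caused by interchangeability. We do not determine the binary region, nor the full Gaussian region with excess rate for $T\ge3$.

Earlier work on layered bottlenecks [2]–[5] concerns nested decoders. Our problem is a multiple description problem with a remote source and logarithmic loss. For two descriptions, Ozarow [6] solved the quadratic Gaussian case and Ahlswede [7] the case without excess rate. Shkel and Verdú [8] treated logarithmic loss for a directly observed source. Closest to our question is Wang et al. [9], who studied the distortion of the refinement layer alone, for two layers and additive distortion measures. With more Gaussian descriptions, exact quadratic results cover special families of decoders [10]–[12], and the symmetric rate with all levels constrained is known within a constant gap [13]. Our Gaussian regions are larger than those implied by the quadratic results, because a description can be relevant without being decodable.

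Several of our tools are borrowed. Binning of descriptions appears in [14], and its effect on entropies is the convolution studied by Matúš [15]. The auxiliary noisy source in the converse, and test channels that are conditionally independent given it, come from [6], [11]. The use of Han's inequality follows [13], [16], [17].

We write $[T]=\{1,\dots,T\}$, $M_A=(M_j)_{j\in A}$, and $c(A)=\sum_{j\in A}c_j$ for any vector $c$. Logarithms are binary unless written $\ln$. The binary entropy is $h_2$, with inverse taking values in $[0,1/2]$, and $h$ is differential entropy. Finally, $a\star b=a(1-b)+b(1-a)$.

## II. Problem Formulation

Let $(X^n,Y^n)$ be i.i.d. copies of a pair $(X,Y)$ that is either finite-valued or jointly Gaussian. A code consists of $T$ functions $M_j=\phi_j(Y^n)$ with finite ranges $\mathcal M_j$. A nonnegative tuple $\big((R_j)_{j\in[T]},(\Delta_A)_{A\subseteq[T]}\big)$ with $\Delta_\emptyset=0$ is *achievable* if, for every $\epsilon>0$, some code satisfies
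$$\tfrac1n\log|\mathcal M_j|\le R_j+\epsilon,\qquad \tfrac1n I(X^n;M_A)\ge\Delta_A-\epsilon,\qquad\forall j,A. \tag{1}$$
The achievable tuples form the relevance-complexity region. It is closed, and convex by time sharing. The scalable problem constrains only the prefixes $A=[t]$.

**Remark 1.** As in [3], relevance is measured on the block. It is the gain in logarithmic loss of a decoder that predicts $X_i$ from $M_A$ and $X^{i-1}$. The formulation in [2] corresponds to the letterwise quantity $\frac1n\sum_iI(X_i;M_A)$, which is never larger. For prefixes the two give the same region, since the converse in [2] bounds the block quantity. All our converses hold for both definitions. The codes of Remark 2 and Section V work letterwise, whereas Theorem 3 uses the block definition.

The IB curve is
$$F(r)=\sup\{I(X;U):\ X\to Y\to U,\ I(Y;U)\le r\}. \tag{2}$$
It is concave and nondecreasing with $0\le F(r)\le r$, so $r-F(r)$ is nondecreasing. We put $F^{-1}(\Delta)=\min\{r:F(r)\ge\Delta\}$. A single description of rate $r$ achieves $F(r)$ letterwise. Conversely, whenever $X^n\to Y^n\to M$,
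$$\tfrac1nI(X^n;M)\le F\big(\tfrac1nI(Y^n;M)\big). \tag{3}$$
See [18], [2]. For Gaussian pairs, (3) is the conditional entropy power inequality.

In each converse we take codes satisfying (1) with $\epsilon\to0$ and pass to a subsequence on which the normalized information quantities converge. The notation $o(n)$ means $n\cdot o(1)$ along this sequence. Let $\bar H(A)$ and $\bar I(A)$ be the limits of $\frac1nH(M_A)$ and $\frac1nI(X^n;M_A)$. Then
$$\bar H(A)\le R(A),\qquad \Delta_A\le\bar I(A)\le F(\bar H(A)). \tag{4}$$
We also use Han's inequality [19]: for any $Z$, the average of $H(M_A|Z)/t$ over the sets of size $t$ is nonincreasing in $t$.

## III. Relevance-Complexity Region with Missing Layers

This section gives two outer bounds and a coding theorem, all valid for every source. For a permutation $\pi$ of $[T]$, define the vector of increments $c^\pi$ by
$$c^\pi_{\pi(t)}=F\Big(\sum_{l\le t}R_{\pi(l)}\Big)-F\Big(\sum_{l<t}R_{\pi(l)}\Big). \tag{5}$$
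Let $\mathcal B$ be the convex hull of these vectors. A tuple has *no excess rate* if $R([T])=F^{-1}(\Delta_{[T]})$.

**Theorem 1.** *If an achievable tuple has no excess rate, then there is $c\in\mathcal B$ such that*
$$\Delta_A\le c(A),\qquad\forall A\subseteq[T]. \tag{6}$$
*If moreover $\Delta_{[t]}=F(R([t]))$ for all $t$, then (6) holds with $c=c^{\rm id}$.*

**Remark 2.** Every source attains one point of this bound. With $r=R([T])$, cut the block into pieces of relative lengths $R_j/r$, and let layer $j$ describe piece $j$ at rate $r$. This gives $\Delta_A=F(r)R(A)/r$.

*Proof.* By (4) and the absence of excess rate, $\bar H([T])=R([T])$. Subadditivity and (4) then force $\bar H(A)=R(A)$ for all $A$. Hence
$$\bar I(A)=R(A)-\lim\tfrac1nH(M_A|X^n)$$
is supermodular, because conditional entropy is submodular. It lies below $A\mapsto F(R(A))$, which is submodular because $F$ is concave.

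Frank's sandwich theorem [20] states that if a supermodular function lies below a submodular one and both vanish at $\emptyset$, then an additive function lies between them. So there is $c$ with
$$\bar I(A)\le c(A)\le F(R(A)),\qquad\forall A,$$
and equality holds at $A=[T]$. Thus $c$ lies in the base polytope of $F(R(\cdot))$, whose vertices are the vectors (5) by Edmonds' theorem [21]. If every prefix is optimal, then $c([t])=F(R([t]))$ for all $t$, so $c=c^{\rm id}$. ∎

We call a tuple *symmetric* if $R_j=R$ for all $j$ and $\Delta_A=\Delta_{|A|}$ depends only on the size of $A$.

**Theorem 2.** *Every achievable symmetric tuple satisfies*
$$R\ \ge\ \max_{t\in[T]}\frac{\Delta_t}{t}+\frac{F^{-1}(\Delta_T)-\Delta_T}{T}. \tag{7}$$

**Remark 3.** Let $T\ge2$ and let $F$ be strictly increasing on $[0,TR]$. By (7) and Remark 2, interchangeable layers of rate $R$ achieve $\Delta_t=F(tR)$ for all $t$ if and only if $F$ is linear on $[0,TR]$.

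*Proof.* Let $\bar H_t,\bar I_t$ be the averages over sets of size $t$. Then
$$R\ge\frac{\bar I_t}{t}+\frac{\bar H_t-\bar I_t}{t}\overset{(a)}\ge\frac{\bar I_t}t+\frac{\bar H_T-\bar I_T}{T}\overset{(b)}\ge\frac{\Delta_t}t+\frac{\bar H_T-F(\bar H_T)}T,$$
where (a) is Han's inequality given $X^n$, and (b) is (4). Since $\bar H_T\ge F^{-1}(\Delta_T)$ and $r-F(r)$ is nondecreasing, (7) follows. ∎

The rate of a layer is the sum of a relevant part, $I(X^n;M_j)/n$, and a remainder. The next theorem keeps the remainder and replaces the relevant part by any chosen value.

**Theorem 3.** *If $\big((\tilde R_j),(\tilde\Delta_A)\big)$ is achievable, then so is the following tuple, for any $c_1,\dots,c_T\ge0$:*
$$R_j=\tilde R_j-\tilde\Delta_{\{j\}}+c_j,\qquad\Delta_A=\min_{B\subseteq A}\big\{\tilde\Delta_B+c(A\setminus B)\big\}. \tag{8}$$

*Proof.* Take a code of length $n$, with messages $K_1,\dots,K_T$, that satisfies (1) for the first tuple. Use it on $m$ independent blocks to obtain sequences $\mathbf K_j$. Let $M_j=\psi_j(\mathbf K_j)$, where the $\psi_j$ are independent uniformly random maps into sets of size $\lceil2^{mnR_j}\rceil$. Put
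$$e_A=\min_{B\subseteq A}\{H(K_B)+nR(A\setminus B)\}.$$
For every choice of the maps, $H(M_A)\le me_A+T$.

For the reverse bound, fix a value $\mathbf k_A$ and classify all values by the set $B$ of coordinates in which they agree with it. This gives
$$\mathbb E_\psi\,\mathbb P\big(M_A=\psi_A(\mathbf k_A)\big)\le\sum_{B\subseteq A}P(\mathbf k_B)\,2^{-mnR(A\setminus B)}.$$
By Jensen's inequality and the law of large numbers in $L^1$,
$$\mathbb E_\psi H(M_A)\ge\mathbb E\min_{B\subseteq A}\{-\log P(\mathbf K_B)+mnR(A\setminus B)\}-T\ge me_A-o(m).$$
The nonnegative numbers $me_A+T-H(M_A)$ therefore have expected sum $o(m)$. Hence one choice of the maps gives $H(M_A)\ge me_A-o(m)$ for all $A$. For this choice,
$$
\begin{aligned}
\tfrac1mI(X^{mn};M_A)+o(1)&\overset{(a)}\ge e_A-H(K_A|X^n)\\
&\overset{(b)}\ge\min_{B\subseteq A}\Big\{I(X^n;K_B)+\sum_{j\in A\setminus B}\big[nR_j-H(K_j|X^n)\big]\Big\}\\
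&\overset{(c)}\ge n\big[\Delta_A-(2T+1)\epsilon\big],
\end{aligned}
$$
where (a) holds because $M_A$ is a function of $\mathbf K_A$; (b) is subadditivity given $X^n$; and (c) uses $H(K_j|X^n)\le n(\tilde R_j-\tilde\Delta_{\{j\}}+2\epsilon)$. Let $m\to\infty$ and then $\epsilon\to0$. ∎

## IV. Examples

### A. Binary Example

Let $Y\sim\mathsf{Bern}(1/2)$ and $X=Y\oplus N$, where $N\sim\mathsf{Bern}(p)$ is independent of $Y$ and $0<p<1/2$. For $r\in[0,1]$,
$$F(r)=1-\Gamma(1-r),\qquad\Gamma(v)=h_2\big(h_2^{-1}(v)\star p\big). \tag{9}$$
The function $\Gamma$ is convex by Mrs. Gerber's lemma [22]. It is strictly convex, being analytic on $(0,1)$ and not affine.

**Proposition 4.** *Let $T=2$, $R_1,R_2>0$ and $R_1+R_2\le1$. Every achievable tuple with $\Delta_{\{1\}}=F(R_1)$ and $\Delta_{\{1,2\}}=F(R_1+R_2)$ satisfies*
$$\Delta_{\{2\}}<F(R_1+R_2)-F(R_1).$$

*Proof.* We extract a codeword from each optimal message, derive single-letter relations, and show that they are inconsistent with equality.

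**Step 1:** Let $M$ be a function of $Y^n$ with $\frac1nH(M)\to r\in(0,1]$ and $\frac1nI(X^n;M)\to F(r)$. Put $\alpha=h_2^{-1}(1-r)<1/2$, and let $J$ be uniform on $[n]$ and independent of everything else. We claim that some binary sequence $U^n$, a function of $Y^n$, satisfies
$$\mathbb P(U_J\ne Y_J)\to\alpha,\qquad H(U^n|M)=o(n). \tag{10}$$

Define $\theta_i=\mathbb P(Y_i=1|M,Y^{i-1})$ and $\theta_i'=\mathbb P(Y_i=1|M,X^{i-1})$. Since $N^n$ is independent of $Y^n$, we have $\theta_i'=\mathbb E[\theta_i|M,X^{i-1}]$. Two applications of Jensen's inequality give
$$\tfrac1nH(X^n|M)=\mathbb E\,h_2(\theta'_J\star p)\ge\mathbb E\,\Gamma(h_2(\theta_J))\ge\Gamma\big(\tfrac1nH(Y^n|M)\big). \tag{11}$$
Both ends tend to $h_2(\alpha\star p)$. The strong concavity of $h_2(\cdot\star p)$ and the strict convexity of $\Gamma$ imply that $\theta_J-\theta_J'\to0$ and $h_2(\theta_J)\to h_2(\alpha)$ in probability.

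Set $U_i=\mathbf 1\{\theta_i>1/2\}$, which gives the first part of (10). Since $\alpha<1/2$, the bit $U_J$ agrees with $\mathbf 1\{\theta_J'>1/2\}$ with probability tending to one. Fano's inequality gives $H(U^n|M,X^n)=o(n)$. If $\xi$ is a limit point of $\frac1nH(U^n|M)$, then (3) applied to $(M,U^n)$, together with concavity, yields
$$F(r)+\xi\le F(r+\xi)\le F(r)+\xi F(r)/r.$$
As $F(r)<r$, we get $\xi=0$, which proves (10).

**Step 2:** Suppose that $\Delta_{\{2\}}\ge F(R_1+R_2)-F(R_1)$. The proof of Theorem 1 gives $\bar H(A)=R(A)$, so $I(M_1;M_2)=o(n)$. Apply Step 1 to $M_1$ and to $(M_1,M_2)$. This produces sequences $U^n$ and $Z^n$ with parameters $\alpha_1>\alpha_2$. Put $q_t=\alpha_t\star p$, so that $0<q_2<q_1<1/2$.

By (10), $I(U^n;M_2)=o(n)$ and $H(U^n)\le nR_1+o(n)$. Fano's inequality gives $H(U^n)\ge I(Y^n;U^n)\ge nR_1-o(n)$.

Write $X,U,Z$ for $X_J,U_J,Z_J$, and let $Q=(J,X^{J-1},U_{J+1}^n)$ and $V=(Q,M_2)$. Up to terms that tend to zero,
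$$
\begin{aligned}
\mathbb P(X\ne U)=q_1,\qquad\mathbb P(X\ne Z)&=q_2, &&\text{(12a)}\\
H(X|Q)-H(U|Q)&=h_2(\alpha_1), &&\text{(12b)}\\
I(X;V|Q)-I(U;V|Q)&\ge h_2(q_1)-h_2(q_2), &&\text{(12c)}\\
H(X|U,Z,V)&\ge h_2(q_2). &&\text{(12d)}
\end{aligned}
$$
Here (12a) follows from (10). Telescoping $H(X^i,U_{i+1}^n)$ over $i$ shows that the left side of (12b) equals $\frac1n[H(X^n)-H(U^n)]$. Subtracting the same identity conditioned on $M_2$ shows that the left side of (12c) equals $\frac1n[I(X^n;M_2)-I(U^n;M_2)]$. The left side of (12d) is at least $\frac1nH(X^n|M_1,M_2,U^n,Z^n)$, which tends to $h_2(q_2)$ by (10).

Let $\nu$ and $\mu$ be the conditional laws of $(X,U,Z)$ given $Q$ and given $V$. They are random points of a compact simplex with $\mathbb E[\mu|\nu]=\nu$. Each quantity in (12) is the expectation of a continuous function of $(\nu,\mu)$. Pass to a weak limit, which preserves $\mathbb E[\mu|\nu]=\nu$, and redefine $Q=\nu$ and $V=(\nu,\mu)$, with $(X,U,Z)$ drawn from $\mu$. Then (12) holds exactly.

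**Step 3:** The left side of (12c) equals
$$H(X|U,Q)-H(X|U,V)-I(U;V|X,Q).$$
By (12a) and (12d),
$$H(X|U,Q)\le H(X\oplus U)=h_2(q_1),\qquad H(X|U,V)\ge H(X|U,Z,V)\ge H(X\oplus Z)=h_2(q_2).$$
Thus (12c) forces equality throughout, and:

1. $X\oplus U$ is independent of $(U,Q)$;
2. $\mathbb P(X=1|U,V)=\mathbb P(X=1|U,Z,V)\in\{q_2,1-q_2\}$;
3. $U$ and $V$ are independent given $(X,Q)$.

Consider the event $0<\mathbb P(U=1|Q)<1$. On it, all four marginal probabilities $\nu(x,u)$ are positive by 1. Also $\mu(x,u)=\mu(x)\nu(u|x)$ by 3, with $\mu(x)\ge q_2$ by 2. Therefore
$$\frac{\mu(0,0)\mu(1,1)}{\mu(0,1)\mu(1,0)}=\frac{\nu(0,0)\nu(1,1)}{\nu(0,1)\nu(1,0)}=\Big(\frac{1-q_1}{q_1}\Big)^2.$$
By 2, the left side is $1$ or $((1-q_2)/q_2)^{\pm2}$. This is impossible because $q_2<q_1<1/2$, so the event has probability zero.

Hence $H(U|Q)=0$ and $H(X|Q)=h_2(q_1)$. Now (12b) reads $h_2(\alpha_1\star p)=h_2(\alpha_1)$, which contradicts $p>0$ and $\alpha_1<1/2$. ∎

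### B. Scalar Gaussian Example

Let $Y=X+W$, where $X\sim\mathcal N(0,s)$ and $W\sim\mathcal N(0,1)$ are independent, so that $s$ is the signal-to-noise ratio. Then $F=F_s$ [2], where
$$F_\gamma(r)=\frac12\log\frac{1+\gamma}{1+\gamma2^{-2r}}. \tag{13}$$
All relevances below are assumed smaller than $I(X;Y)$. Our main result is that Theorem 1 is tight.

**Proposition 5.** *For every $T$, a tuple with no excess rate is achievable if and only if (6) holds for some $c\in\mathcal B$. In particular, for any rates, a single code achieves*
$$\Delta_A=\sum_{t\in A}\big[F(R([t]))-F(R([t-1]))\big],\qquad\forall A\subseteq[T].$$

The next two results allow excess rate.

**Proposition 6.** *Let $T=2$, and let $r_1,r_2,r_0$ be the values of $F^{-1}$ at $\Delta_{\{1\}},\Delta_{\{2\}},\Delta_{\{1,2\}}$. Assume without loss of generality that $r_0\ge\max(r_1,r_2)$. The region is given by*
$$R_1\ge r_1,\qquad R_2\ge r_2,\qquad R_1+R_2\ge r_0+\max\Big\{0,\ \sup_{\gamma\ge s}\varphi(\gamma)\Big\}, \tag{14}$$
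*where $\varphi(\gamma)=F_\gamma(r_1)+F_\gamma(r_2)-F_\gamma(r_0)$.*

**Proposition 7.** *For every $T$, a symmetric tuple satisfying*
$$\frac{2^{2\Delta_t}-1}{t}\le\frac{2^{2\Delta_T}-1}{T},\qquad\forall t, \tag{15}$$
*is achievable if and only if (7) holds. In particular, if $2^{2TR_0}\le s$, the least rate per layer at which any $t$ layers give relevance $F(tR_0)$, for all $t$, is*
$$R_0+F(R_0)-\frac{F(TR_0)}{T}. \tag{16}$$

We first derive an inner bound common to the three proofs. For $e\in[0,1)$, let
$$f(e)=\tfrac12\log(1+se),\qquad g(e)=-\tfrac12\log(1-e). \tag{17}$$
Then $f$ is concave, $g$ is convex, and $F(f(e)+g(e))=f(e)$.

Choose $\eta_1,\dots,\eta_T\ge0$ with sum less than one, omitting any layer with $\eta_j=0$ from the construction. Write $W$ as a sum of independent Gaussians $W_j\sim\mathcal N(0,\eta_j)$ and an independent remainder, all independent of $X$. Set
$$U_j=\eta_jX+W_j.$$
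The differences $U_j-\eta_jY=W_j-\eta_jW$ are jointly independent of $(X,Y)$, so $X\to Y\to U_{[T]}$. The $U_j$ are independent given $X$, with $I(X;U_A)=f(\eta(A))$ and $I(Y;U_A|X)=g(\eta(A))$.

The multiple description theorem [10, Theorem 1], applied to jointly Gaussian variables as in [10], [11], states the following. If
$$\tilde R(A)\ge\sum_{j\in A}h(U_j)-h(U_A|Y),\qquad\forall A,$$
then at rates $\tilde R_j$ every set $A$ can reconstruct $Y$ with mean squared error arbitrarily close to $\mathrm{Var}(Y|U_A)$. By conditional independence, the right side here equals $\sum_{j\in A}f(\eta_j)+g(\eta(A))$.

A mean squared error of $2^{-2r}\mathrm{Var}(Y)$ gives relevance at least $F(r)$, by the Gaussian maximum entropy bound on $h(X_i|M_A)$. This code therefore achieves $\tilde\Delta_A=f(\eta(A))$. Taking $\tilde R_j=f(\eta_j)+b_j$ in Theorem 3, we conclude that
$$R_j=b_j+c_j,\qquad\Delta_A=\min_{B\subseteq A}\big\{f(\eta(B))+c(A\setminus B)\big\} \tag{18}$$
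is achievable whenever $c_j\ge0$ and $b(A)\ge g(\eta(A))$ for all $A$.

*Proof of Proposition 5.* The converse is Theorem 1. By time sharing and relabeling, it suffices to achieve $c^{\rm id}$. Define $0=e_0\le e_1\le\dots\le e_T<1$ by $f(e_t)+g(e_t)=R([t])$, and put
$$\eta_t=e_t-e_{t-1},\qquad b_t=g(e_t)-g(e_{t-1}),\qquad c_t=f(e_t)-f(e_{t-1}).$$
Then $b_t+c_t=R_t$ and $c=c^{\rm id}$. Since $\eta(A\cap[t-1])\le e_{t-1}$, convexity gives
$$g(\eta(A))=\sum_{t\in A}\big[g(\eta(A\cap[t]))-g(\eta(A\cap[t-1]))\big]\le b(A).$$
In the same way, concavity gives $f(\eta(B))\ge c(B)$. The minimum in (18) is thus $c(A)$. ∎

**Remark 4.** Proposition 5 extends to jointly Gaussian vectors with $I(X;Y)<\infty$. Such a pair decomposes into independent scalar pairs, and the optimal rate of each is nondecreasing in the total rate [23]. Applying the construction to each pair and adding the relevances gives $c^{\rm id}$.

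*Proof of Proposition 6.* We begin with the converse. The bounds $R_i\ge r_i$ and $R_1+R_2\ge r_0$ follow from (4).

For $\gamma\ge s$, take a jointly Gaussian $S$ with $X\to S\to Y$ and $I(S;Y)=\frac12\log(1+\gamma)$. The IB curve of a Gaussian pair with squared correlation $\kappa$ satisfies $1-2^{-2F(r)}=\kappa(1-2^{-2r})$. Hence $F=\Phi\circ F_\gamma$, where $\Phi$ is the strictly increasing curve of $(X,S)$. Applying (3) to that pair gives $\lim\frac1nI(S^n;M_i)\ge F_\gamma(r_i)$. Therefore
$$
\begin{aligned}
R_1+R_2&\ge\lim\tfrac1n\big[I(S^n;M_1)+I(S^n;M_2)+H(M_1,M_2|S^n)\big]\\
&\overset{(a)}\ge F_\gamma(r_1)+F_\gamma(r_2)+\bar H([2])-F_\gamma(\bar H([2]))\overset{(b)}\ge r_0+\varphi(\gamma),
\end{aligned}
$$
where (a) uses (3) for the pair $(S,Y)$, and (b) uses $\bar H([2])\ge r_0$.

For achievability, put $d_i=2^{-2r_i}$ and $a_i=(1-d_i)/(1+sd_i)$ for $i=0,1,2$. Then $f(a_i)=F(r_i)$ and $f(a_i)+g(a_i)=r_i$.

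Suppose first that $a_1+a_2\le a_0$. Use (18) with
$$\eta=(a_1,\ a_0-a_1),\qquad b=\big(g(a_1),\ g(a_0)-g(a_1)\big),$$
$$c_1=\Delta_{\{1\}},\qquad c_2=\max\{\Delta_{\{2\}},\ \Delta_{\{1,2\}}-\Delta_{\{1\}}\}.$$
The vector $b$ is admissible because $g$ is superadditive. All three relevances are met because $f(a_0-a_1)\ge c_2$ and $c_1+c_2\ge f(a_0)$. The rates satisfy $R_1=r_1$ and $R_1+R_2=r_0+\max\{0,\varphi(s)\}$. Exchanging the layers and time sharing gives all of (14).

Suppose next that $a_1+a_2>a_0$. The derivative $\varphi'(\gamma)$ has the sign of
$$\sum_{i=1}^2(1-d_i)\frac{1+\gamma d_0}{1+\gamma d_i}-(1-d_0).$$
This expression is nonincreasing in $\gamma$ and positive at $s$. So $\varphi$ increases on $[0,s]$ from $\varphi(0)=0$, and the sum-rate bound in (14) equals $r_0+\sup_{\gamma\ge0}\varphi(\gamma)$. With this sum-rate bound, (14) is Ozarow's region [6] for normalized squared errors $d_1,d_2,d_0$, in the variational form of [11]. Those errors give the required relevances. ∎

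*Proof of Proposition 7.* The converse is Theorem 2. Let $f(e)=\Delta_T$ and $\lambda=\max_t\Delta_t/t$. Use (18) with $\eta_j=e/T$, $b_j=g(e)/T$ and $c_j=\lambda$. This $b$ is admissible by convexity, and the rate equals the right side of (7).

The expression minimized in (18) is concave in $|B|$. A set of size $t$ therefore has relevance $\min\{t\lambda,f(te/T)\}$, which is at least $\Delta_t$ by (15).

Finally, $2^{2F(r)}-1$ vanishes at zero and is convex as long as $2^{2r}\le s$. Hence $\Delta_t=F(tR_0)$ satisfies (15), and (7) becomes (16). ∎

### C. Numerical Evaluation

Consider the Gaussian threshold point reported in [2]: $s=5$ dB, $R_1=R_2=0.387$, and prefix relevances $0.273$ and $0.5$. The table lists three guarantees for the second layer alone.

| Argument | $\Delta_{\{2\}}$ in bits |
|---|---|
| Losing $M_1$ costs at most its rate | $0.113$ |
| Best normalized squared error $1+d_0-d_1$ [6], [9] | $0.147$ |
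| Proposition 5 (optimal) | $0.227$ |

At this point (15) holds, so raising both rates to $0.411$ is necessary and sufficient for either layer to serve as the base layer.

For $s=30$ dB and four layers of one bit each, (16) shows that interchangeability requires exactly $1.039$ bits per layer, to three decimals. Protecting layer $t$ by a $(4,t)$ erasure code, as in priority encoding [16], uses $2.083$ bits.

## V. Application to Pattern Classification

We conclude with a classifier that receives an unknown subset of $T$ packets, each of rate $R$. With $t$ packets it cannot exceed relevance $F(tR)$. Let $\rho_T$ be the largest $\rho$ such that the symmetric tuple $\Delta_t=\rho F(tR)$ is achievable for every finite source and every $R$.

**Theorem 8.** *As $T\to\infty$,*
$$\rho_T=(1+o(1))\,\frac{\ln\ln T}{\ln T}.$$
*The same holds for letterwise relevance.*

*Proof.* We give a letterwise code and a block converse.

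**Step 1:** Take integers $k,L\ge2$ with $k^L\ge T$ and $k\le 2L$. Cut the source into long sub-blocks. For each level $j=0,\dots,L-1$, compress every sub-block with an optimal single-stage code of rate $k^jR$.

Each packet carries the level-$j$ messages of a fraction $\beta_j=1/(Lk^j)$ of the sub-blocks, so its total rate is $R$. To choose them, index the sub-blocks by $[N]^T$ with $N=Lk^{L-1}$. Packet $l$ carries those whose $l$-th coordinate is at most $N\beta_j$.

Given $t$ packets, choose $j$ with $k^j\le t\le k^{j+1}$. The level-$j$ messages are available on a fraction
$$1-(1-\beta_j)^t\ge t\beta_j\Big(1-\frac{t\beta_j}2\Big)\ge t\beta_j\Big(1-\frac k{2L}\Big)$$
of the sub-blocks. Concavity gives $(t/k^j)F(k^jR)\ge F(tR)$, and hence
$$\rho_T\ge\frac1L\Big(1-\frac k{2L}\Big).$$
The choice $k=\lceil\ln T/(\ln\ln T)^2\rceil$ and $L=\lceil\ln T/\ln k\rceil$ proves the lower bound.

**Step 2:** Now take integers $k,L$ with $k^L\le T$, a number $\omega\in(1/k,1)$, and $R=1$. The observation consists of independent attributes $Y_{(1)},\dots,Y_{(L)}$, where $Y_{(j)}$ is a string of $k^j$ fair bits. Component $X_{(j)}$ of the label equals $Y_{(j)}$ with probability $\omega^j$ and is erased otherwise, independently of everything else. Describing attribute $i$ alone shows that $F(k^i)\ge(\omega k)^i$.

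For any code,
$$I(X^n;M_A)\overset{(a)}\le\sum_jI\big(X_{(j)}^n;M_A,Y_{(<j)}^n\big)\overset{(b)}\le\sum_j\omega^jI\big(Y^n_{(j)};M_A\,\big|\,Y^n_{(<j)}\big), \tag{19}$$
where (a) is the chain rule and data processing. Step (b) is (3) for the pair $(X_{(j)},Y_{(j)})$, whose curve is at most $\omega^jr$, together with the independence of the attributes.

Let $u_j(t)\in[0,1]$ be the limiting average of $H(M_A|Y^n_{(\le j)})/(nt)$ over sets of size $t$. Put $v_j(t)=u_{j-1}(t)-u_j(t)$. Han's inequality gives $u_j(k^i)\ge u_j(k^{i+1})$ for $i<L$. Telescoping, we obtain for each $0\le m<L$
$$\sum_{i=1}^{L-m}v_{i+m}(k^i)\le u_m(k)\le1. \tag{20}$$

Suppose the code achieves the fraction $\rho$. Average (19) over sets of size $k^i$, bound each normalized term with $j<i$ by $(\omega k)^j$, and divide by $(\omega k)^i$. This gives
$$\rho\le\frac1{\omega k-1}+\sum_{m=0}^{L-i}\omega^mv_{i+m}(k^i).$$
Averaging over $i\in[L]$ and using (20),
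$$\rho_T\le\frac1{\omega k-1}+\frac1{L(1-\omega)}.$$
The choice $k=\lceil\ln T\rceil$, $L=\lfloor\ln T/\ln k\rfloor$ and $\omega=(\ln\ln T)^{-1/2}$ proves the upper bound. ∎

## References

[1] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. Allerton Conf.*, 1999.

[2] M. M. Mahvari, M. Kobayashi, and A. Zaidi, "On the relevance-complexity region of scalable information bottleneck," arXiv:2011.01352, 2020.

[3] M. M. Mahvari, M. Kobayashi, and A. Zaidi, "Scalable vector Gaussian information bottleneck," arXiv:2102.07525, 2021.

[4] Q. Yang, P. Piantanida, and D. Gündüz, "The multi-layer information bottleneck problem," arXiv:1711.05102, 2017.

[5] H. Charvin, N. Catenacci Volpi, and D. Polani, "Exact and soft successive refinement of the information bottleneck," *Entropy*, vol. 25, no. 9, 1355, 2023.

[6] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

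[7] R. Ahlswede, "The rate-distortion region for multiple descriptions without excess rate," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[8] Y. Shkel and S. Verdú, "A single-shot approach to lossy source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] J. Wang, J. Chen, L. Zhao, P. Cuff, and H. Permuter, "On the role of the refinement layer in multiple description coding and scalable coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] R. Venkataramani, G. Kramer, and V. K. Goyal, "Multiple description coding with many channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[11] H. Wang and P. Viswanath, "Vector Gaussian multiple description with individual and central receivers," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[12] H. Wang and P. Viswanath, "Vector Gaussian multiple description with two levels of receivers," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

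[13] C. Tian, S. Mohajer, and S. N. Diggavi, "Approximating the Gaussian multiple description rate region under symmetric distortion constraints," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[14] S. S. Pradhan, R. Puri, and K. Ramchandran, "$n$-channel symmetric multiple descriptions, Part I: $(n,k)$ source-channel erasure codes," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[15] F. Matúš, "Two constructions on limits of entropy functions," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[16] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[17] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[18] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

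[19] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, 1978.

[20] A. Frank, "An algorithm for submodular functions on graphs," *Ann. Discrete Math.*, vol. 16, 1982.

[21] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[22] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[23] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, 2005.
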